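# Bootstrapped Representations Are PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL), auxiliary value predictions are a standard way of shaping the state representation. With Monte Carlo targets, the resulting features are given by a singular value decomposition. Le Lan et al. (2023) proposed a counterpart for temporal difference (TD) learning, namely a top invariant subspace of the transition matrix. In this paper, we show that the TD representation has no efficiently computable characterization unless P = PSPACE. We construct Markov chains on which TD learning, started from random orthonormal features, runs a given space-bounded Turing machine and then converges to a representation that records the answer. We also show that the features can be made to follow an arbitrary vector field. Both results hold when the task is the successor representation, sampling is uniform and on-policy, and the transition matrix has distinct real eigenvalues. They hold for a single feature if the cumulant matrix may differ slightly from the identity. The hardness survives disturbances of inverse polynomial size, and it extends to deciding whether the learnt features are useful for policy evaluation.

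## 1 Introduction

Deep RL agents are often trained to predict the values of auxiliary rewards, in the hope that the features supporting these predictions will also serve the main task (Jaderberg et al., 2017; Farebrother et al., 2023). To choose such tasks well, one would like to read off the resulting features from the environment. For supervised targets this is possible: the features span the top singular vectors of the matrix of auxiliary values (Bellemare et al., 2019).

In practice, the predictions are trained by TD learning (Sutton, 1988). Le Lan et al. (2023) asked which features this produces. They proved that the critical representations are invariant subspaces and that certain non-top ones are unstable, and they put forward the top invariant subspace as the answer. The obstacle they identified was complex eigenvalues, which can make the features rotate. This left open whether their description, or a corrected one, holds when the spectrum is real.

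We show that no efficiently computable correction exists unless P = PSPACE. Our starting point is that the TD dynamics contain the power method with a preconditioner. Without the preconditioner, that method finds the top eigenvector. With a preconditioner arbitrarily close to the identity, it can reproduce any flow (Theorem 1) and carry out any space-bounded computation (Theorem 2). In the second case, TD learning converges, and it reaches the same limit from most initializations. Finding that limit is nevertheless PSPACE-hard, and reaching it can take time exponential in a power of the number of states (Section 3).

In Section 4, we turn to policy evaluation. It is equally hard to tell whether the pre-trained features capture almost all of a given value function or almost none of it.

## 2 Background

We consider a fixed policy in a Markov decision process with $S$ states, transition matrix $P^\pi$ and discount factor $\gamma\in(0,1)$. We write $L=I-\gamma P^\pi$. Throughout, $P^\pi$ is doubly stochastic and states are sampled uniformly, so sampling is on-policy and $L+L^\top\succeq2(1-\gamma)I$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

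### 2.1 Auxiliary Tasks

The columns of a cumulant matrix $G\in\mathbb R^{S\times S}$ are auxiliary rewards. Their values $L^{-1}G$ are approximated by $\Phi W$, where $\Phi\in\mathbb R^{S\times d}$ is the representation and $W$ is a matrix of weights. The choice $G=I$ gives the successor representation (SR; Dayan, 1993). The Monte Carlo loss $\|\Phi W-L^{-1}G\|_F^2$ is minimized when $\Phi$ spans the top $d$ left singular vectors of $L^{-1}G$.

### 2.2 Temporal Difference Learning

In continuous time, the expected TD updates with relative step size $\alpha$ are

$$\dot\Phi=(G-L\Phi W)W^\top,\qquad \dot W=\alpha\,\Phi^\top(G-L\Phi W).\tag{1}$$

Le Lan et al. (2023) analyse the limit in which the weights are always at their TD fixed point. Up to the unit of time, their dynamics are

$$\dot\Phi=(G-L\Phi W_\Phi)W_\Phi^\top,\qquad W_\Phi=(\Phi^\top L\Phi)^{-1}\Phi^\top G.\tag{2}$$

Their proposed limit is the top-$d$ invariant subspace of $L^{-1}GG^\top$.

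We draw $\Phi(0)$ uniformly among matrices with orthonormal columns. Since $\Phi^\top\dot\Phi=0$, the columns remain orthonormal, and (2) induces a flow on the projector $\Pi=\Phi\Phi^\top$. A *$\zeta$-perturbed trajectory* is a Lipschitz curve of rank-$d$ orthogonal projectors that starts within $\zeta$ of $\Phi(0)\Phi(0)^\top$ and whose velocity is almost everywhere within $\zeta$ of the one prescribed by this flow.

## 3 Bootstrapped Representations

Our instances exclude the known sources of trouble: off-policy data, complex eigenvalues and strong irreversibility.

**Definition 1 (Regular instance).** An instance $(P^\pi,G,d)$ is *$\varepsilon$-regular* if $P^\pi$ is doubly stochastic, $0<P^\pi(s,s')\le(1+\varepsilon)P^\pi(s',s)$ for all $s,s'$, and $L^{-1}GG^\top$ has distinct real eigenvalues.

Each result holds in both of the following settings.

- In the **SR setting**, $G=I$ and the construction chooses $d\le\sqrt S$.
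- In the **fixed-width setting**, any $d\ge1$ is fixed in advance and $\|G-I\|\le\varepsilon$.

The key object is the following flow on the unit sphere, defined by a matrix $T$ and a symmetric positive definite matrix $H$:

$$\dot\phi=H(T-\rho I)\phi,\qquad \rho=\frac{\phi^\top HT\phi}{\phi^\top H\phi}.\tag{3}$$

For $H=I$, this is the continuous power method of Oja (1982).

**Lemma 1 (Normal forms).** Consider (2) with $L$ replaced by any matrix $A$ whose symmetric part is positive definite.

(a) Let $d=1$, $GG^\top=H$ and $A=H(I-\delta T)$. Then the vector field is that of (3) multiplied by $\delta\,\phi^\top H\phi/(\phi^\top A\phi)^2$.

(b) Let $G=I$ and $\Psi=A^{-1}$, and let $\Phi$ span the hyperplane with unit normal $q$. Then $(q^\top\Psi q)\,\dot q=\Psi(I-\Psi^\top-\rho I)q$, where $\rho$ is the scalar that keeps $|q|=1$.

By part (a), the case $d=1$, $G=I$ is the power method, so the two settings cannot simply be merged.

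**Theorem 1 (Universality).** Fix $\gamma,\varepsilon\in(0,1)$ and either setting. Let $f$ be a continuous tangent vector field on the unit sphere of $\mathbb R^m$ with $f(-y)=-f(y)$. There are an $\varepsilon$-regular instance, a matrix $U\in\mathbb R^{S\times m}$ with orthonormal columns, a projector $\bar\Pi$ and constants $c,\zeta>0$ such that the following holds with probability at least $1-\varepsilon$.

For every $\zeta$-perturbed trajectory, there are a time $t_0$ and a Lipschitz curve $y(t)$ on the sphere such that, for almost all $t\ge t_0$,

$$\big\|\Pi(t)-\big(\bar\Pi\pm Uyy^\top U^\top\big)\big\|\le\varepsilon,\qquad |\dot y/c-f(y)|\le\varepsilon .$$

The sign is $+$ in the fixed-width setting and $-$ in the SR setting. Up to sign, $y(t_0)$ is within $\varepsilon$ of a uniformly distributed point determined by $\Phi(0)$.

The condition on $f$ only reflects that $y$ and $-y$ describe the same representation. The field may have any number of stable points, limit cycles or strange attractors. One might still hope that the limit is easy to describe whenever it exists and does not depend on the initialization. Our main result rules this out.

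**Theorem 2 (TD representations compute).** Fix rational $\gamma,\varepsilon\in(0,1)$, either setting, and a deterministic Turing machine that uses linear space and always halts. From an input of length $n$, one can compute in polynomial time a rational $\varepsilon$-regular instance, a vector $u\in\{\pm S^{-1/2}\}^S$ and a number $\zeta\ge1/\mathrm{poly}(n)$ for which some projector $\Pi_\infty$ has the following properties.

1. With probability at least $1-\varepsilon$, the trajectory of (2) satisfies $\Pi(t)\to\Pi_\infty$, and every $\zeta$-perturbed trajectory eventually stays within $\varepsilon$ of $\Pi_\infty$.
2. If the machine accepts, then $|\Pi_\infty u-u|\le\varepsilon$. If it rejects, then $|\Pi_\infty u|\le\varepsilon$.
3. The range of $\Pi_\infty$ is an invariant subspace of $L^{-1}GG^\top$, but not the top-$d$ one.

The proofs are in Appendix A. The idea is that the only nonlinearity in (3) is multiplication by the scalar $\rho$. This scalar can drive a bank of oscillators, with one variable stored at each frequency. The monomials in the oscillator states satisfy a closed system that is linear once $\rho$ is given, so they fit into small coordinates of $\phi$. A linear readout of these coordinates closes the loop with any polynomial feedback we choose.

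The SR setting satisfies the assumptions on $P^\pi$, $G$ and the sampling distribution in Theorem 1 of Le Lan et al. (2023). There is no contradiction, because their instability result takes eigenvectors as the columns of $\Phi$. Stability depends on the conserved matrix $\Phi^\top\Phi$, which here is the identity.

**Corollary 1 (Complexity of prediction).** Suppose we are given a rational regular instance, a unit vector $u$ and $\zeta>0$. We are promised that, with probability at least $0.9$, every $\zeta$-perturbed trajectory satisfies $|\Pi(t)u|\ge0.9$ for all large $t$, or that the same holds with $|\Pi(t)u|\le0.1$. Deciding which is the case is PSPACE-complete in either setting.

**Corollary 2 (Long transients).** In either setting, there are instances as in Theorem 2 on which, with probability at least $1-\varepsilon$, we have $\|\Pi(t)-\Pi_\infty\|\ge1/3$ at some time $t\ge2^{S^{\Omega(1)}}$.

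The results do not rely on solving for the weights exactly.

**Corollary 3 (Simultaneous updates).** Run (1) from $W(0)=0$ with $\alpha$ sufficiently large; a polynomial in $n$ suffices for Theorem 2. Then the projector onto the span of $\Phi$ satisfies the conclusions stated for perturbed trajectories in both theorems. The same is true for $\alpha=1$ if $G$ is multiplied by a sufficiently small constant.

## 4 Representations for Policy Evaluation

The purpose of pre-training is to freeze $\Phi$ and then evaluate a reward $r_\pi$. On-policy TD learning returns $\hat V^{\rm TD}=\Phi(\Phi^\top L\Phi)^{-1}\Phi^\top r_\pi$ as its estimate of $V^\pi=L^{-1}r_\pi$ (Tsitsiklis and Van Roy, 1997). Even a crude forecast of its accuracy is hard.

**Corollary 4 (Usefulness is hard to predict).** In Theorem 2, let $r_\pi=u$ and let $\Phi$ span the range of $\Pi_\infty$. The relative error $|\hat V^{\rm TD}-V^\pi|/|V^\pi|$ is at most $2\varepsilon$ if the machine accepts, and at least $1-2\varepsilon$ if it rejects. In particular, it is PSPACE-hard to distinguish a relative error below 1% from one above 99%.

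The corollaries are proved in Appendix B.

## 5 Related Work

**Representation dynamics.** Lyle et al. (2021) describe TD features spectrally when the weights are fixed, and Tang and Munos (2023) study learnt weights on reversible chains. Reversibility makes TD a gradient method (Ollivier, 2018). Invariant subspaces also appear in Ghosh and Bellemare (2020) and Voelcker et al. (2024), while Li et al. (2026) prove feature learning guarantees for ReLU critics on a structured family of environments. The closest negative results we know are the divergent nonlinear approximator of Tsitsiklis and Van Roy (1997) and the rotating example of Le Lan et al. (2023). Each exhibits one failure to converge, whereas Theorem 2 concerns what can be said when TD does converge. For $H=I$, global convergence of (3) under a spectral gap is covered by Tsuzuki and Ohki (2025).

**Universality and hardness of learning.** Andrade et al. (2021) show that replicator dynamics approximate arbitrary flows. Chatziafratis et al. (2019) encode polynomial-space computation in online gradient descent, and Fearnley and Savani (2015) do so for the simplex method and a form of policy iteration. In our problem, the initialization is random and there is no sequence of training examples to act as a clock.

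**Techniques.** Lifting to monomials is due to Carleman (1932). That feedback through a scalar signal can create rich dynamics appears in Fiedler and Poláčik (1990) and Maass et al. (2007). Our two-register clock follows Branicky (1995), and Bournez et al. (2023) characterize PSPACE by general polynomial differential equations. Averaging and the elimination of fast variables are classical. Our contribution is to realize such systems within (2), with a real spectrum, from a random start, and with exact convergence at the end.

## 6 Conclusion

We have shown that TD representation learning can follow any flow and that its limit is PSPACE-hard to predict, in contrast with the singular vectors that describe Monte Carlo learning. A predictive theory of bootstrapped features therefore needs assumptions beyond on-policy data, a real spectrum and convergence.

Our instances are worst-case constructions. Their relevant eigenvalues are close together, and we make no claim about typical environments. We have also considered only expected, continuous-time updates from orthonormal features. It remains open whether hardness holds for $G=I$ with a bounded number of features.

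## A Proofs for Section 3

We first write the desired behaviour as a system of oscillators (A.3). We embed that system in (3) (A.4, A.5), and then embed (3) in TD learning (A.6, A.7).

### A.1 Proof of Lemma 1

Put $C=GG^\top$ and $M=\Phi^\top A\Phi$. The dynamics are

$$\dot\Phi=(I-A\Phi M^{-1}\Phi^\top)\,C\,\Phi M^{-\top}=(I-A\Phi M^{-1}\Phi^\top)(C-A)\Phi M^{-\top},\tag{4}$$

where the second form holds because the first factor annihilates $A\Phi$.

(a) Let $h=\phi^\top H\phi$ and $\ell=\phi^\top A\phi=h(1-\delta\rho)$. Then
$$\dot\phi=\ell^{-2}(\ell H\phi-hA\phi)=\delta h\ell^{-2}H(T-\rho I)\phi.$$

(b) Let $\ell=q^\top\Psi q$. The matrices $\Psi_q=\Phi M^{-1}\Phi^\top$ and $\Psi-\Psi qq^\top\Psi/\ell$ are equal, since both annihilate $q$ and map $A\Phi$ to $\Phi$. Differentiating $\Phi^\top q=0$ gives $\dot q=-\Phi\dot\Phi^\top q=\Psi_q\Psi_q^\top A^\top q$. Now $\Psi_q^\top A^\top q=q-\Psi^\top q/\ell$, so
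$$\ell\dot q=-\Psi_q\Psi^\top q=\Psi\big(\ell^{-1}|\Psi^\top q|^2I-\Psi^\top\big)q.\qquad\square$$

### A.2 Notation

**Parameters.** We choose small parameters in the order
$$\mu,\ \eta,\ \tau,\ \nu,\ \beta,\ \theta,\ \zeta_1,\ 1/k,\ \delta,\ \zeta .$$
Each has the form $n_0^{-j}$, where the constant $j$ is large compared with the preceding exponents. For Theorem 2, $n_0$ is a large constant multiple of $n$. For Theorem 1, it is a sufficiently large integer depending on $f$ and the other fixed data.

An expression such as $O(\theta)$ hides a factor polynomial in $n_0$ and in the reciprocals of the parameters preceding $\theta$. Within a subsection, $O(1)$ and similar factors do not depend on the parameters introduced there or on later ones. The logarithm of every parameter has size $O(\log n_0)$, so logarithmic waiting times are harmless.

**Orbits.** We write systems as $\Theta\dot z=V(z)$, with $\Theta$ a constant positive diagonal matrix. The *defect* of a locally Lipschitz curve is $e=\Theta\dot z-V(z)$. A *$\zeta$-orbit* has $|e|\le\zeta$ almost everywhere. On spheres and Grassmannians, we use the usual graph charts.

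An equilibrium $z_*$ is *$\kappa$-firm* if every curve that eventually stays within $1/\kappa$ of it satisfies

$$\limsup_{t\to\infty}|z-z_*|\le\kappa\limsup_{t\to\infty}|e|.\tag{5}$$

A curve *settles* at $z_*$ if $z_*$ is $\kappa$-firm and the curve satisfies (5), with $\kappa$ polynomial in the reciprocals of the parameters chosen so far. An exact trajectory that settles converges. Multiplying $V$ by a smooth scalar function with values in $[1/2,2]$ only changes time and these constants.

**Lemma 2 (Persistence).** Let $z_*$ be $\kappa$-firm, with $\kappa\ge1$, and let $DV$ be $\kappa$-Lipschitz within distance $1/\kappa$ of $z_*$. If $\|V'-V\|_{C^1}\le\epsilon\le1/(16\kappa^3)$ there, then $V'$ has a $2\kappa$-firm equilibrium within $2\kappa\epsilon$ of $z_*$.

*Proof.* Take $z_*=0$. Applying (5) to constant curves gives $|z|\le\kappa|V(z)|$, so $\|DV(0)^{-1}\|\le\kappa$. On the ball of radius $2\kappa\epsilon$, the map $z\mapsto z-DV(0)^{-1}V'(z)$ is $1/2$-Lipschitz, and it moves $0$ by at most $\kappa\epsilon$. Hence it has a fixed point $z'$.

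Let $z'+v(t)$ have defect $e$ for $V'$, with $|v|\le1/(2\kappa)$ eventually. The defect of $v$ for $V$ is $e+V'(z'+v)-V'(z')-V(v)$, which has norm at most $|e|+3\kappa^2\epsilon|v|$. Apply (5) to $v$ and absorb the last term. $\square$

We also use an immediate consequence of (5). Suppose an extra variable $w$ has equilibrium $0$, contributes $O(|w|)$ to the defect of $z$, and satisfies $\limsup|w|=O(\limsup|e|)$. If $z_*$ is firm, then so is $(z_*,0)$. We call this a *cascade*.

### A.3 Programs

Let $x=(z_0,z_1,\dots,z_J)\in\mathbb R\times\mathbb C^J$, regarded as a real vector. Put $a_j=|z_j|^2$ for $j\ge1$, and let $(\Omega x)_j=\mathrm ijz_j$ and $b=(1,\dots,1)$. A *program* consists of a point $x^0$ and a polynomial $K(x)$ with values in $\mathbb R^{m\times m}$. Its dynamics, for a unit vector $y$, are

$$\dot x=\Omega x+\big(y^\top K(x)y\big)b,\qquad\theta^{-1}\dot y=(I-yy^\top)K(x)y,\qquad x(0)=x^0.\tag{6}$$

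The *box* is the set where $|z_0|\le2$ and all $a_j\le7$. The estimates of this subsection are uniform in $\theta\le\mu^2$.

**Lemma 3 (Damping).** Let $c$ have real entries $c_0,\dots,c_J\in[1/2,2]$. Then $\Omega-\mu bc^\top$ has an eigenbasis with condition number at most $2$, and its eigenvalues have real part at most $-\mu/5$.

*Proof.* The skew matrix $\Omega$ has simple eigenvalues $\mathrm ij$ for $|j|\le J$, with unit gaps. The perturbation moves its orthonormal eigenvectors by $O(\mu)$. Up to $O(\mu^2)$, it moves the zero eigenvalue by $-\mu c_0$ and the others by $-\mu c_{|j|}/2$. $\square$

**Lemma 4 (Averaging).** Suppose that on the box $K=O(1)$ and
$$y^\top K(x)y=\mu\Big(g_0+\sum_{j\ge1}g_j\operatorname{Re}z_j\Big)+O(\mu^2),$$
where the $g_j$ are polynomials in $(z_0,a,y)$. While a $\mu^3$-orbit remains in the box, there is a curve $(\tilde z_0,\tilde a)=(z_0,a)+O(\mu)$ with
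$$\mu^{-1}\dot{\tilde z}_0=g_0+O(\mu),\qquad\mu^{-1}\dot{\tilde a}_j=\tilde a_jg_j+O(\mu),$$
where the $g_j$ are evaluated at $(\tilde z_0,\tilde a,y)$.

*Proof.* We have $\dot a_j=2(y^\top Ky)\operatorname{Re}z_j+O(\mu^3)$ and $2\operatorname{Re}z_j\operatorname{Re}z_l=\operatorname{Re}(z_jz_l)+\operatorname{Re}(z_j\bar z_l)$. Up to $O(\mu^2)$, the differences $\dot z_0-\mu g_0$ and $\dot a_j-\mu a_jg_j$ are therefore sums of terms $\mu g\operatorname{Re}w$, where $w$ is $z_j$, $z_jz_l$, or $z_j\bar z_l$ with $l\ne j$.

In each term, $\dot g=O(\mu)$ and $\dot w=\mathrm i\ell w+O(\mu)$ for a nonzero integer $\ell$. The term thus equals the derivative of $\mu g\operatorname{Im}w/\ell$ up to $O(\mu^2)$. Subtracting these primitives from $(z_0,a)$ defines $(\tilde z_0,\tilde a)$. $\square$

Let $p(z)=z(1-z^2)(z^2-1/16)$. Both programs below satisfy

$$K(z,0,\dots,0)=\mu p(z)I+\mu^2\Sigma(z),\tag{7}$$

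where $\Sigma$ is a fixed symmetric matrix polynomial of degree at most two. This will give a real spectrum in A.4.

**Proposition 1 (Vector field program).** For $f$ and $\varepsilon$ as in Theorem 1, there is a program whose $\mu^3$-orbits stay inside the box and have the following property. For some $t_1$, we have $|y(t_1)-y(0)|\le\varepsilon/2$, and $|\theta^{-1}\dot y-f(y)|\le\varepsilon/2$ after $t_1$.

*Proof.* Choose matrices $I\preceq Q_j\preceq3I$, for $1\le j\le J$, that span the symmetric matrices. The vector $a(y)=(y^\top Q_jy)_j\in[1,3]^J$ determines $y$ up to sign. The skew matrix $f(y)y^\top-yf(y)^\top$ is even in $y$, so it is a continuous function of $a(y)$, and it maps $y$ to $f(y)$. By the Stone–Weierstrass theorem, there is a skew matrix polynomial $\Lambda$ with $|\Lambda(a(y))y-f(y)|\le\varepsilon/4$. We may require $\Lambda(0)=0$, since $0\notin[1,3]^J$. Set $x^0=(0,1,\dots,1)$ and
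$$K(x)=\Lambda(a)+\mu p(z_0)I+\mu\sum_{j\ge1}(\operatorname{Re}z_j)(Q_j-a_jI).$$

Lemma 4 applies with $g_0=p(z_0)$ and $g_j=y^\top Q_jy-a_j$. Since $p'(0)<0$, we have $z_0=O(\mu)$ at all times. Each $\tilde a_j$ stays in $[1/2,4]$ and approaches $y^\top Q_jy$ at rate at least $\mu/2$, while this target moves at speed $O(\mu^2)$. After time $t_1=O(\mu^{-1}\log(1/\mu))$, we have $a=a(y)+O(\mu)$, and hence $\theta^{-1}\dot y=\Lambda(a(y))y+O(\mu)$. Before $t_1$, the vector $y$ moves by $O(\mu\log(1/\mu))$. $\square$

**Proposition 2 (Machine program).** For the machine in Theorem 2 and an input of length $n$, one can compute in polynomial time a rational program with $m=2$, with $J$ linear in $n$, and with degree independent of $n$, such that the following holds.

Write $y=(\cos\omega,\sin\omega)$. Every $\mu^3$-orbit with $|\omega(0)-\pi/4|\le\pi/8$ stays inside the box. It settles at $x=(1,0,\dots,0)$, $y=e_1$ if the machine accepts, and at $x=(-1,0,\dots,0)$, $y=e_2$ if it rejects.

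*Proof.* **Simulating the machine.** We may assume that the machine has one tape and halts on its first cell. Encode the symbol and head state of each cell by a constant number of bits, with two bits of the first cell flagging acceptance and rejection. Halting configurations are fixed points of the successor map $\operatorname{next}$. Each output bit of this map depends on a constant number of input bits. Extend the map multilinearly.

Let $\operatorname{rnd}:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $1/4$ and to $1$ above $3/4$. Consider a clock $o\in\mathbb R^2$ and two registers $B,B'$ with
$$\begin{aligned}\dot o&=(-o_2,o_1)+(1-|o|^2)o,\\ \dot B'&=10\max(o_2,0)\,\big(\operatorname{next}(\operatorname{rnd}B)-B'\big),\\ \dot B&=10\max(-o_2,0)\,\big(\operatorname{rnd}B'-B\big).\end{aligned}\tag{8}$$
Start with $o=(1,0)$ and both registers at the initial configuration. Allow errors of $0.01$ in each initial coordinate and each scalar equation.

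The radius and angular speed of the clock stay in $[0.9,1.1]$. Each half-turn therefore lasts less than $4$ and has $\int|o_2|\,dt\ge1$. Suppose a turn starts with $B$ within $1/8$ of a configuration, coordinatewise. During the first half-turn, $B$ moves by at most $0.04$, so $\operatorname{rnd}B$ equals that configuration. Hence $B'$ ends within $2e^{-10}+0.04<1/8$ of its successor. The second half-turn copies the successor into $B$ with the same accuracy.

By induction, each turn performs one step of the machine. All variables stay in $(-2,2)$, and a bit of $B$ that does not change in a step stays within $1/4$ of its value.

**The program.** Assign one oscillator to each variable of (8), representing the variable by $a_j-3$. Let $f_j(a)$ be the corresponding right-hand side. Choose a continuous function $g_j$ of $z_0$, $a_j$ and the arguments of $f_j$ such that

- $g_j=f_j/a_j$ when $|z_0|\le1/2$ and $1\le a_j\le5$;
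- $g_j=-1$ when $|z_0|\ge3/4$ or $a_j\ge6$.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[-3/8,3/8]$ and to $0$ outside $(-1/2,1/2)$. Put $\psi=\chi(z_0)(\operatorname{rnd}B_{\rm acc}-\operatorname{rnd}B_{\rm rej})$.

These functions have boundedly many arguments, and only finitely many different ones occur as $n$ varies. Replace them by rational polynomials, accurate to $10^{-3}$ on a neighbourhood of the box, keeping $\psi=0$ at $a=0$. Their degrees do not depend on $n$. Set
$$g_0=(1-z_0^2)\big(z_0(z_0^2-\tfrac1{16})+\psi\big),\qquad\Sigma(z)=\begin{pmatrix}z-1&1-z^2\\1-z^2&-z-1\end{pmatrix},$$
$$K(x)=\mu\Big(g_0+\sum_{j\ge1}g_j\operatorname{Re}z_j\Big)I+\mu^2\Sigma(z_0).$$
Take a rational $x^0$ with $z_0=0$ that represents the initial state of (8) to within $10^{-3}$.

**Halting.** We treat acceptance; rejection is symmetric. By Lemma 4, $\tilde a_j\le6$ at all times. While $|\tilde z_0|\le1/2$, the variables $\tilde a-3$ follow (8) in time $\mu t$ with errors below $0.01$. Thus $\psi\ge-10^{-3}$ during this period. Since $z(z^2-1/16)=3/512$ at $z=-1/8$, the variable $\tilde z_0$ cannot cross $-1/8$.

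Once the acceptance flag is set, $\psi\ge\chi-10^{-3}$, so $g_0$ exceeds a positive constant on $[-1/8,1/2]$. Hence $\tilde z_0$ reaches $1/2$. For $z_0\ge1/2$, the second factor of $g_0$ exceeds $0.09$ whatever the registers contain. It follows that $z_0\le1+O(\mu)$ always and $z_0=1+O(\mu)$ eventually. Then every $g_j$ with $j\ge1$ is close to $-1$, so eventually $a_j=O(\mu)$.

The angle obeys

$$\theta^{-1}\dot\omega=\mu^2\big((1-z_0^2)\cos2\omega-z_0\sin2\omega\big)+O(|e|).\tag{9}$$

Since $1-z_0^2+z_0\ge0.8$ throughout, the interval $[-\pi/8,3\pi/8]$ is invariant. Once $z_0=1+O(\mu)$, equation (9) drives $\omega$ to $O(\mu)$.

**Settling.** Let $x_*=(1,0,\dots,0)$, so that $(x_*,e_1)$ is an equilibrium. Write $\bar x$, $\bar\omega$, $\bar e$ for the upper limits of $|x-x_*|$, $|\omega|$, $|e|$. Consider any curve with $\bar x,\bar\omega\le\mu^{1/3}$; this includes the orbits above. Near the equilibrium,
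$$y^\top Ky=-\mu c^\top(x-x_*)+O\big(\mu|x-x_*|^2+\mu^2|x-x_*|+\mu^2\omega^2\big),$$
with $c_0=15/8$ and $|c_j-1|\le10^{-3}$ for $j\ge1$. Lemma 3 and (9) give
$$\bar x=O(\bar x^2+\mu\bar x+\mu\bar\omega^2+\bar e/\mu),\qquad\bar\omega=O(\bar x+\bar e/\mu^2).$$
Absorbing the small terms yields $\bar x+\bar\omega=O(\bar e/\mu^2)$. $\square$

### A.4 Embedding a Program in the Power Method

**Proposition 3.** For either program, there are matrices $H_1,T_1$ and a linear isometry $\iota$ defined on $\mathbb R^m$ with the following properties.

1. The dimension depends only on $J$, $m$ and the degree, and is polynomial in $n$ for the machine program. The matrix $H_1$ is symmetric with eigenvalues in $\{1,1\pm\beta\}$, and $T_1$ has real spectrum.
2. Let $|y^0|=1$. Every $\zeta_1$-orbit of (3) for $(H_1,T_1)$ starting within $\zeta_1$ of $\iota y^0$ stays within $O(\theta)$ of $(y(t),0,0)$, where $(x,y)$ is an $O(\eta)$-orbit of (6) and $y(0)=y^0+O(\theta)$.
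3. For the machine program and $y^0$ near $(1,1)/\sqrt2$, these orbits all settle at one equilibrium.

*Proof.* **Monomials.** Put $F=\Omega-\mu bb^\top$ and $\hat K(x)=K(x)+\mu(b^\top x)I$. The first equation of (6) becomes $\dot x=Fx+(y^\top\hat Ky)b$. Let $D$ be the degree of $\hat K$, and define
$$\mathbf v(x,y)=\big((x-x^0)^{\otimes i}\otimes y\big)_{i=0}^D,\qquad Ey=(y,0,\dots,0).$$
There is a matrix $Q$ with $Q\mathbf v(x,y)=\hat K(x)y$. The product rule gives matrices $\mathcal F,\mathcal N$ such that, for every scalar $r$,

$$\partial_x\mathbf v(x,y)\,(Fx+rb)=Ey+(\mathcal F+r\mathcal N)\mathbf v(x,y).\tag{10}$$

Here $\mathcal N$ maps level $i-1$ to level $i$. The matrix $\mathcal F$ is block lower bidiagonal with diagonal blocks $-I,F_1,\dots,F_D$, where $F_i$ is the sum of the actions of $F$ on the $i$ factors $x-x^0$. By Lemma 3, both $e^{tF_i}$ and $e^{tF_i^{-1}}$ decay exponentially with polynomial constants.

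**The matrices.** Let $\Gamma$ equal $\mathcal N-\eta\mathcal F$, except that its level-$0$ diagonal block is $-\eta I$. Back substitution gives $\|\Gamma^{-1}\|=O(\eta^{-D-1})$. Put
$$R=\operatorname{diag}(I,-F_1^{-1},\dots,-F_D^{-1}),\qquad\lambda=\eta^{-D-2},\qquad T_f=\frac{\lambda\,\Gamma R}{\theta(1-\beta^2)},$$
$$H_1=\begin{pmatrix}I&0&0\\0&I&\beta I\\0&\beta I&I\end{pmatrix},\qquad T_1=\begin{pmatrix}0&Q&0\\-\theta^2\Gamma^{-1}E&-\theta\Gamma^{-1}\mathcal F&-(\lambda R+T_f)/\beta\\0&0&T_f\end{pmatrix},$$
and $\iota y=(y,\theta Ey,0)/\sqrt{1+\theta^2}$.

**The dynamics.** Write $\phi\propto(y,\theta v,\bar w)$ with $|y|=1$ and $\bar w=\beta\theta^2\eta w$. Put $r=\rho/\theta$ and $h=Ey+(\mathcal F+r\Gamma)v$. The blocks of $(T_1-\rho I)(y,\theta v,\bar w)$ are
$$\theta(Qv-ry),\qquad-\theta^2\Gamma^{-1}h-(\lambda R+T_f)\bar w/\beta,\qquad(T_f-\rho I)\bar w.$$
On multiplying by $H_1$, the matrix $T_f$ cancels in the third block. For bounded $v,w$, the condition $\phi^\top\dot\phi=0$ gives $r=y^\top Qv+O(\theta)$, and we obtain
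$$\begin{aligned}\theta^{-1}\dot y&=(I-yy^\top)Qv,\\ \dot v&=-\lambda\eta\,\Gamma Rw+O(\theta),\\ \dot w&=-\lambda Rw-\eta^{-1}\Gamma^{-1}h+O(\theta).\end{aligned}$$
Consequently, $\tilde v=v-\eta\Gamma w$ satisfies $\dot{\tilde v}=h+O(\theta)$.

Put $r_0=y^\top Q\tilde v$, and adjoin the auxiliary variable defined by $\dot x=Fx+r_0b$ and $x(0)=x^0$. Let $\Delta=\tilde v-\mathbf v(x,y)$ and $h_0=Ey+(\mathcal F+r_0\mathcal N)\tilde v$. By (10),

$$\begin{aligned}\dot x&=\Omega x+y^\top\big(K(x)y+Q\Delta\big)\,b,\\ \theta^{-1}\dot y&=(I-yy^\top)\big(K(x)y+Q\Delta\big)+O(\eta),\\ \dot\Delta&=(\mathcal F+r_0\mathcal N)\Delta+O(\eta),\\ \lambda^{-1}\dot w&=-Rw-\eta^{D+1}\Gamma^{-1}h_0+O(\eta).\end{aligned}\tag{11}$$

Where $x,\Delta,w=O(1)$, the remainders are smooth functions of the state with $C^1$ norm $O(\eta)$. A defect $e$ in $\phi$ adds $O(\theta^{-3}|e|)$, which is negligible for a $\zeta_1$-orbit.

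Initially $\Delta,w=O(\eta)$. Consider the maximal interval on which $x$ is in the box, $|\Delta|\le1$ and $|w|\le1/\eta$. There $v,r,r_0,h=O(1)$, so the equation for $w$ gives $w=O(1)$. Solving the triangular equation for $\Delta$ one level at a time gives $\Delta=O(\eta)$. Thus $(x,y)$ is an $O(\eta)$-orbit of (6), and it stays inside the box. None of the three bounds can be reached, so the interval is infinite. This proves property 2.

**Settling.** Without its remainders, (11) is a cascade: $\Delta$ decays, $(x,y)$ settles by Proposition 2, and $w$ is a stable linear filter of $h_0$. By (10), $h_0$ vanishes at the equilibrium. The firmness constant does not depend on $\eta$, and our orbits end within $O(\eta)$ of this equilibrium. Lemma 2 therefore shows that they settle for the full system.

The equilibrium projects to an equilibrium $\phi_*$ of (3). This is firm because $F$ is stable, so every curve that ends near $\phi_*$ lifts to one that ends near the equilibrium of (11). This proves property 3.

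**The spectrum.** The matrix $\Gamma R$ is block triangular with diagonal blocks $\pm\eta I$, so $T_f$ has real spectrum. Let $(y,\theta v)$ be a complex eigenvector of the upper left part of $T_1$, with eigenvalue $\theta r$ and $r\ne\pm1/\eta$. Then $Qv=ry$ and $h=0$.

Put $r'=r/(1-\eta r)$ and $x'=(r'/\mu,0,\dots,0)$, so that $Fx'+r'b=0$. The equation $h=0$ says that $v_0=y/(1+\eta r)$ and that $(\mathcal F+r'\mathcal N)v$ vanishes above level $0$. By (10) and triangularity, $v=\mathbf v(x',y)/(1+\eta r)$. Hence $y\ne0$ and $\hat K(x')y=r(1+\eta r)y$. Normalize $|y|=1$ and multiply by $y^*$. We find that $r'$ is a root of
$$t\longmapsto(1+\eta t)^2\,y^*K(t/\mu,0,\dots,0)\,y+\eta^2t^3.$$
By (7), this polynomial is real and has degree seven. Its signs alternate at the eight points
$$-\infty,\ -1/\eta,\ -2\mu,\ -\mu/2,\ -\mu/8,\ \mu/8,\ \mu/2,\ 2\mu.$$
All its roots are therefore real, and so is $r$. $\square$

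### A.5 Forgetting the Initialization

Let $\mathcal Y=\mathbb R^m$ for the vector field program and $\mathcal Y=\mathbb R(1,1)$ for the machine program. Add a coordinate $s\in\mathcal Y$, write $\phi=(\phi_1,s)\in\mathbb R^N$, and set
$$H=\begin{pmatrix}H_1&0\\0&I\end{pmatrix},\qquad T=\begin{pmatrix}T_1&k^2\iota\\0&-kI\end{pmatrix}.$$
The spectrum of $T$ is real. Put $\sigma_0=\varepsilon/(10N)$.

**Proposition 4.** Consider a $k^{-5}$-orbit of (3) with $|s(0)|\ge\sigma_0$. From some time on, $|s|\le k^{-3}$ and $\phi_1/|\phi_1|$ is a $\zeta_1$-orbit for $(H_1,T_1)$ starting within $\zeta_1$ of $\iota s(0)/|s(0)|$. For the machine program, $\phi$ settles at $\pm(\phi_*,0)$.

*Proof.* Put $\sigma=|s|$, $\bar\phi=(\iota s/\sigma,0)$ and $c=\bar\phi^\top\phi$. We work first until $\sigma$ reaches $k^{-3}$. Only the defect turns $s$, so $|\dot{\bar\phi}|\le k^{-2}$. We have $T\phi=k^2\sigma\bar\phi+O(k\sigma+1)$ and
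$$\bar\phi^\top H\bar\phi-\frac{(\phi^\top H\bar\phi)^2}{\phi^\top H\phi}=\min_t(\bar\phi-t\phi)^\top H(\bar\phi-t\phi)\ge\tfrac12(1-c^2).$$
Therefore

$$\dot c\ge\tfrac12k^2\sigma(1-c^2)-O(k\sigma+1).\tag{12}$$

The equation $\dot\sigma=-(k+\rho)\sigma+O(k^{-5})$ gives $\dot\sigma\ge-2(k^2\sigma+k)\sigma$. When $c\ge0.99$, we have $\rho\ge-k/4$, and it also gives $\dot\sigma\le-k\sigma/2$.

For $t\le1/k$, the lower bound implies $1/\sigma\le8(1/\sigma_0+2k^2t)$. Hence $\sigma\ge1/(24k)$ on this interval, and $\int_0^{1/k}k^2\sigma\,dt\ge\frac1{16}\log(2k\sigma_0)$. Inequality (12) becomes
$$\dot c\ge k^2\sigma\big(\tfrac12(1-c^2)-O(1/k)\big).$$
Since $1-c(0)^2\ge\sigma_0^2$, integration gives $1-c(1/k)=O(k^{-1/32})$.

Afterwards, $\sigma$ decays at rate at least $k/2$ and reaches $k^{-3}$ within time $O(k^{-1}\log k)$. By (12), $c$ loses at most $O(\sigma(1/k)+k^{-1}\log k)=O(k^{-1/64})$ in this period, where we used $\sigma^2\le1-c^2$. In particular, $c$ stays above $0.99$, and the required starting condition is reached.

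When $\sigma\le k^{-3}$, we have $\rho=O(1)$ and $\dot\sigma\le-k\sigma/2+|e|$. This region is therefore invariant, and in it $\phi_1/|\phi_1|$ has defect $O(k^2\sigma+|e|)=O(1/k)$. Settling follows by cascade, using that (3) is odd in $\phi$. $\square$

### A.6 Generating the Preconditioner with Identity Cumulants

In the fixed-width setting, Lemma 1(a) realizes (3) directly. In the SR setting, we obtain $H$ from a coupling to faster variables. Put $\nu'=\nu(1+\nu)$ and define
$$Y=\big(\nu'((1+\beta)H^{-1}-I)\big)^{1/2},\qquad\Psi=\begin{pmatrix}I-\delta T^\top&0\\Y&(1+\nu)I\end{pmatrix}.$$
Then $\|Y\|\le\nu^2$, $\Psi=I+O(\nu)$, and $\Psi$ has real spectrum.

**Proposition 5.** Consider an $O(\zeta)$-orbit of $\dot q=\Psi(I-\Psi^\top-\rho I)q$ on the unit sphere. Write $q\propto(\phi,w)$ with $|\phi|=1$, and suppose that the $s$-component of the first block of $q(0)$ has norm at least $3\sigma_0/2$. After a transient in which $\phi$ moves by $O(\nu)$, we have $w=O(\delta)$, and $\phi$ is an $O(\delta)$-orbit of (3) in time $\delta t/(1+\beta)$. For the machine program, these orbits all settle at one equilibrium, up to sign.

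*Proof.* Initially $w=O(1)$. We have $(I-\Psi^\top)(\phi,w)=(\delta T\phi-Yw,-\nu w)$ and $\rho=O(\nu|w|)+O(\delta)$. Thus
$$\dot w=-\nu w+O(\nu^2|w|)+O(\delta),\qquad\dot\phi=O(\nu^2|w|)+O(\delta).$$
After time $O(\nu^{-1}\log(1/\delta))$, we have $w=O(\delta)$ permanently, and $\phi$ has moved by $O(\nu)$.

Write $w=\delta v$ and $g=(I-\phi\phi^\top)(T\phi-Yv)$. The condition $q^\top\dot q=0$ gives $\rho=\delta\phi^\top(T\phi-Yv)+O(\delta^2)$. Consequently,
$$\delta^{-1}\dot\phi=g+O(\delta),\qquad\dot v=Yg-\nu'v+O(\delta).$$
The map $v\mapsto Yg-\nu'v$ is affine with linear part $-(\nu'I+Y(I-\phi\phi^\top)Y)\preceq-\nu'I$. It has a unique zero $v_0(\phi)$, which depends smoothly on $\phi$. At this zero, $v=Yg/\nu'$, so for some scalar $\varrho$,
$$(T-\varrho I)\phi=(I+Y^2/\nu')g=(1+\beta)H^{-1}g.$$
Since $g\perp\phi$, the vector $(1+\beta)g$ is exactly the field $V(\phi)$ of (3). With $v'=v-v_0(\phi)$, the system is
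$$\begin{aligned}\delta^{-1}\dot\phi&=V(\phi)/(1+\beta)-(I-\phi\phi^\top)Yv'+O(\delta),\\ \dot v'&=-\big(\nu'I+Y(I-\phi\phi^\top)Y\big)v'+O(\delta).\end{aligned}$$
A second logarithmic transient makes $v'=O(\delta)$, which proves the first claim.

Apart from the negligible defect, the remainders have $C^1$ norm $O(\delta)$. Without them, the system is a cascade whose firmness constant does not depend on $\delta$. Proposition 4 and Lemma 2 give the second claim. $\square$

### A.7 Proofs of Theorems 1 and 2

**The Markov chain.** Take $S$ to be a sufficiently large power of four, polynomial in $N$ and $d$, with $S\ge d^2$. The columns of the normalized Sylvester–Hadamard matrix form an orthonormal basis with entries $\pm S^{-1/2}$, one of which is proportional to $\mathbf 1$. Partition this basis to obtain $\mathbb R^S=\mathcal U\oplus\mathcal X\oplus\mathcal W$, and define block diagonal matrices as follows.

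- **SR setting.** Let $\mathcal U=\mathbb R\mathbf 1$, $\mathcal X=\mathbb R^{2N}$, $d=2N$ and $G=I$. Let $A$ equal $1-\tau$ on $\mathcal U$, $\Psi^{-1}$ on $\mathcal X$, and $1+\tau/(4S)$ on $\mathcal W$.
- **Fixed-width setting.** Let $\dim\mathcal U=d-1$, $\mathcal X=\mathbb R^N$ and $\mathbf 1\in\mathcal W$. Let $A$ equal $1-\tau$ on $\mathbf 1$, $H(I-\delta T)$ on $\mathcal X$, and the identity elsewhere. Let $G$ equal $1+\tau$ on $\mathcal U$, $H^{1/2}$ on $\mathcal X$, and $1-\tau$ on $\mathcal W$.

In both cases, $A^{-1}GG^\top$ has real spectrum. Set
$$P^\pi=\frac1\gamma\Big(I-\frac{1-\gamma}{1-\tau}A\Big).$$
Since $A\mathbf 1=A^\top\mathbf 1=(1-\tau)\mathbf 1$, all row and column sums of $P^\pi$ equal one. The matrix $I-A$ is within $\tau/(4S)$ of $\tau\mathbf 1\mathbf 1^\top/S$ in operator norm, so its entries exceed $\tau/(2S)$. Together with $\tau<\gamma$ and $A-A^\top=O(\nu)$, this gives the inequalities in Definition 1. As $L$ is a positive multiple of $A$, the dynamics are (4) up to a constant time factor.

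**Reduction to $\mathcal X$.** We have $A=I+O(\tau)$ and $GG^\top-A=\tau Z+O(\tau^2)$. Here $Z$ is symmetric and block diagonal. It vanishes on $\mathcal X$, is at least $1/(4S)$ on $\mathcal U$, and is at most $-1/(4S)$ on $\mathcal W$. By (4), the TD field is within $O(\tau^2)$ in $C^1$ of $\tau(I-\Phi\Phi^\top)Z\Phi$. The latter field moves a subspace $\mathcal V$ to $e^{\tau tZ}\mathcal V$.

For a generic $d$-dimensional subspace $\mathcal V$, let $\mathcal V_0$ be the projection of $\mathcal V\cap\mathcal U^\perp$ onto $\mathcal X$. This is a hyperplane in the SR setting and a line in the fixed-width setting. Write $\mathcal V$ as the graph of a map $X$ from $\mathcal U\oplus\mathcal V_0$ to its orthogonal complement, and note that $X\mathcal V_0\subseteq\mathcal W$. The coordinates $(\mathcal V_0,X)$ are smooth, with polynomially bounded derivatives where $X=O(1)$.

The flow $e^{\tau tZ}$ fixes $\mathcal V_0$ and maps $X$ to $e^{\tau tZ}Xe^{-\tau tZ}$. It therefore contracts $\|X\|_F$ at rate at least $\tau/(4S)$. The set $X=0$ is also invariant for TD, by block diagonality, and on it $\mathcal V_0$ follows the TD field of the $\mathcal X$ block. Hence, along a $\zeta$-orbit,
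$$\frac{d}{dt}\|X\|_F\le-\frac{\tau}{8S}\|X\|_F+O(|e|),$$
and $\mathcal V_0$ has defect $O(\tau^2\|X\|_F+|e|)$ for the block field. That field has size $O(\nu)$. If $X(0)=O(1)$, then after time $O(\tau^{-1}\log(1/\zeta))$ we have $X=O(\zeta)$. The subspace $\mathcal V_0$ has then moved by $O(\tau)$, and it is an $O(\zeta)$-orbit from that time on. This system is again a cascade.

**Random initialization.** Represent $\mathcal V(0)$ as the span of a standard Gaussian $S\times d$ matrix. Rotate its columns so that the last $\dim\mathcal V_0$ of them are orthogonal to $\mathcal U$. The rotation depends only on the $\mathcal U$ rows, so the other rows remain Gaussian. The projection of the matrix onto $\mathcal U\oplus\mathcal V_0$ is block triangular, and its two diagonal blocks have the singular values of Gaussian matrices.

The smallest singular value of a $j\times j$ standard Gaussian matrix is below $t/\sqrt j$ with probability at most a constant times $t$ (Edelman, 1988). Applying this to square submatrices, and Markov's inequality to the norm of the whole matrix, gives $X(0)=O(1)$ with probability at least $1-\varepsilon/2$.

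By symmetry, the unit vector spanning $\mathcal V_0(0)$, or normal to it, is uniform in $\mathcal X$ up to sign. Its $s$-component has a uniform direction in $\mathcal Y$, and has norm at least $2\sigma_0$ with probability at least $1-\varepsilon/2$. We work on the intersection of these two events.

**Composing the steps.** Apply Lemma 1(a) in the fixed-width setting, and Lemma 1(b) with Proposition 5 in the SR setting. In both cases, we obtain an orbit of (3) to which Propositions 4 and 3 apply. The time changes are constant up to a factor $1+O(\nu)$.

Let $U$ consist of the $m$ basis vectors carrying $y$. Let $\bar\Pi$ project onto $\mathcal U$ in the fixed-width setting and onto $\mathcal U\oplus\mathcal X$ in the SR setting. After the transients,
$$\Pi(t)=\bar\Pi\pm Uyy^\top U^\top+O(\theta),$$
where $y$ belongs to a $\mu^3$-orbit of the program and starts within $O(\tau)$ of the initial direction of $s$. Proposition 1 now gives the conclusions of Theorem 1.

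For the machine program, Proposition 2 and the successive cascades show that $\Pi$ settles at a single projector $\Pi_\infty$. Taking $u=Ue_1$ in the fixed-width setting and $u=Ue_2$ in the SR setting gives properties 1 and 2 of Theorem 2.

The range of $\Pi_\infty$ is invariant by (4). The eigenvalue of $T$ selected by the equilibrium is $O(\theta)$, whereas $T_f$ has an eigenvalue greater than one. In both settings, the trace of $A^{-1}GG^\top$ on this range is therefore at least $\delta/2$ below the sum of the top $d$ eigenvalues. This gives property 3.

**Rational entries and distinct eigenvalues.** On $\mathbf 1^\perp$, write $(GG^\top)^{-1}A=O_1R_1O_1^{-1}$ with $O_1$ orthogonal and $R_1$ real and upper triangular. Replace $G$, $O_1$ and $R_1$ by close rational matrices, keeping $G=I$ in the SR setting and keeping $R_1$ triangular. Make the diagonal entries of $R_1$ distinct from each other and from the eigenvalue on $\mathbf 1$. Redefine $A=GG^\top O_1R_1O_1^{-1}$ on $\mathbf 1^\perp$.

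For a small enough inverse polynomial error, the new instance is $\varepsilon$-regular. After reducing $\zeta$ by a polynomial factor, its perturbed trajectories are perturbed trajectories of the old instance. Lemma 2 preserves settling, and the trace gap persists.

For Theorem 2, all dimensions and reciprocals of parameters are polynomial in $n$. Before rounding, the entries involve boundedly many square roots. The irrational eigenvalues are rational functions of the roots of
$$\det\big((1+\eta t)^2K(t/\mu,0,\dots,0)+\eta^2t^3I\big),$$
a polynomial of degree fourteen. All entries and eigenvalues thus lie in a number field of bounded degree. A triangularizing basis can be computed exactly from the generalized eigenspaces and then orthonormalized to the required precision, all in polynomial time. $\square$

## B Proofs of the Corollaries

**Proof of Corollary 1.** Evaluating quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973) and can be done in linear space. Theorem 2 with $\varepsilon\le0.01$ gives hardness.

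For membership, the inequality $L+L^\top\succeq2(1-\gamma)I$ shows that the $C^1$ norm of the field is at most exponential in the input length. An Euler scheme with exponentially small steps, re-orthonormalized and rounded to polynomially many bits, therefore interpolates to a $\zeta$-perturbed trajectory. It has finitely many states, so after exponentially many steps it lies on a cycle. On the promised event, testing $|\Pi u|>1/2$ at that point gives the answer. Polynomially many random bits suffice to approximate the initialization with probability $0.99$. Enumerating them and taking the majority uses polynomial space. $\square$

**Proof of Corollary 2.** Apply Theorem 2 to a machine that counts to $2^n$ before accepting. Until its last step, $|\psi|\le10^{-3}$ in the proof of Proposition 2, so $|\tilde z_0|\le1/8$. By (9), $\omega$ stays in $[\pi/8,3\pi/8]$. The distance to $\Pi_\infty$ is then at least $\sin(\pi/8)-O(\eta)>1/3$. Each simulated step takes more than unit time in (2), and $S$ is polynomial in $n$. $\square$

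**Proof of Corollary 3.** Differentiation shows that (1) conserves $\Phi^\top\Phi-WW^\top/\alpha=I$. Thus the symmetric part of $\Phi^\top L\Phi$ is at least $(1-\gamma)I$. While $\|\Phi\|\le2$, the weight equation gives $W=O(1)$ independently of $\alpha$. Then $\Phi^\top\Phi=I+O(1/\alpha)$, so these bounds hold at all times.

It follows that $\dot\Phi$ and $\frac{d}{dt}W_\Phi$ are $O(1)$, and
$$\frac{d}{dt}(W-W_\Phi)=-\alpha\,\Phi^\top L\Phi\,(W-W_\Phi)+O(1).$$
After time $O(\alpha^{-1}\log\alpha)$, we have $W-W_\Phi=O(1/\alpha)$, and $\Phi$ has moved by $O(\alpha^{-1}\log\alpha)$. From then on, its span is a $\zeta$-perturbed trajectory. Finally, dividing $G$ and $W$ by $\sqrt\alpha$ and rescaling time turns (1) into the same system with $\alpha=1$. $\square$

**Proof of Corollary 4.** The matrix $L$ is a multiple of $A=I+O(\tau)$. Hence $V^\pi/|V^\pi|=u+O(\tau)$ and
$$\hat V^{\rm TD}=\Phi(\Phi^\top A\Phi)^{-1}\Phi^\top AV^\pi=(\Pi_\infty+O(\tau))V^\pi.$$
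The relative error is $|u-\Pi_\infty u|+O(\tau)$, and property 2 of Theorem 2 concludes the proof. $\square$
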